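# Stable solutions to the linear complementarity problem need not be proper

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohan and Talman showed that a linear complementarity problem with a Q-matrix has a perfect solution, and that the unique solution for a $2\times2$ P-matrix is proper. We show that the Q-property, uniqueness and stability together do not imply properness. For every $d\ge1$ we construct a matrix $M$ of order $96d^7+7$ and rank at most 9 for which $LCP(0,M)$ has exactly one solution. This solution survives every $C^1$-small perturbation of the problem to a rational map of degree at most $d$, but it is not proper. Every matrix near $M$ is a Q-matrix, and yet for one right-hand side $M$ has no weakly proper solution. From this we obtain a three-person polymatrix game with an isolated Nash equilibrium that is essential, with respect to all payoff perturbations, and not proper. The number of players cannot be reduced.

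**Key words.** Linear complementarity problem, properness, weak properness, stability, Q-matrices, essential equilibrium.

## 1 Introduction

A Nash equilibrium may be tested against mistakes of the players or against errors in the payoffs. The *proper equilibrium* of Myerson [11] passes a test of the first kind. The *essential equilibrium* of Wu and Jiang [15] passes one of the second kind: every game with nearby payoffs has a nearby equilibrium. Regular equilibria have both properties, and essential equilibria are strictly perfect, see Van Damme [13]. Vermeulen and Jansen [14] found a strictly perfect equilibrium that is not proper. To our knowledge it has not been decided whether the stronger property of essentiality implies properness.

Mohan and Talman [9] defined perfect, weakly proper and proper solutions to the linear complementarity problem $LCP(q,M)$. They obtained a perfect solution for every Q-matrix, a weakly proper one for every P-matrix, and a proper one for every $2\times2$ P-matrix. The counterpart of essentiality in this setting is the stability of a solution under changes of both $q$ and $M$, studied by Ha [4] and by Gowda and Pang [3]. The solution for a P-matrix is unique and stable. One may therefore hope to extend the results on properness to all unique stable solutions, or to all matrices in the interior of the set of Q-matrices.

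We show that neither extension holds. In a game, a component of equilibria with nonzero index contains a proper equilibrium (see [2] and [7]), so a counterexample must be stable in spite of having index zero. That an essential component can have index zero was discovered by Hauk and Hurkens [5]. Govindan and Wilson [2] showed that such a component can be removed once duplicate strategies enlarge the family of perturbations. For index and robustness of isolated completely mixed equilibria, see Pahl [12]. We take from [2] and [5] the idea that the available perturbations may be too few to remove a set of index zero. Our construction makes this quantitative: removing the solution would require a polynomial system with more roots than Bézout's theorem allows.

Section 2 collects the tools. In Section 3 we construct the matrices and prove that properness and weak properness fail. In Section 4 we prove stability. Our smallest matrix has order 103. In Section 5 we use stability under rational perturbations to construct a three-person game with an isolated essential equilibrium that is not proper, and we show that every essential equilibrium of a bimatrix game is proper.

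## 2 Mathematical Preliminaries

We write $e$ for a vector of ones, $e_i$ for a unit vector, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Minima of vectors are taken coordinatewise. For a map $F$ from a subset of $R^n$ to $R^n$, the complementarity problem $CP(F)$ asks for $z$ with
$$z\ge0,\qquad w=F(z)\ge0,\qquad z^tw=0,$$
or equivalently $\min(z,F(z))=0$. For $F(z)=q+Mz$ this is $LCP(q,M)$. We identify a solution with its vector $z$. The matrix $M$ is a *Q-matrix* if a solution exists for all $q$.

We use the Brouwer degree with respect to the value 0, see [8] and Chapter 6 of [1]. Besides its homotopy, additivity and existence properties, we need two standard facts.

*Reduction.* If $G(\xi,\eta)=(\xi,g(\xi,\eta))$, then the degree of $G$ on an open set equals the degree of $g(0,\cdot)$ on the slice $\xi=0$ of that set.

*Boundary formula.* Let $H$ map a convex polytope of dimension $n+1$ continuously to $R^n$, with no zero on a face of dimension less than $n$. Then the degrees of $H$ on the facets, oriented as parts of the boundary, sum to zero.

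Our building blocks have a negative diagonal and large positive entries elsewhere. Q-matrices of this type go back to Murty [10].

**LEMMA 2.1** *Let $C$ have order $k\ge2$, diagonal entries $-1$, and all other entries in $[7,\gamma]$. Let $r\in R^k$.*

*(i) If $r\le0$, every solution $s$ to $LCP(r,C)$ has $e^ts\le\|r\|/3$.*

*(ii) There is an open cube $\Omega$ such that $\min(s,r+Cs)$ has no zero on $\partial\Omega$, has nonzero degree on $\Omega$, and all its zeros in $\Omega$ satisfy $e^ts\ge\|r\|/\gamma$.*

Proof: Let $s$ be a solution and $m=e^ts$. If $s_j$ is its only positive coordinate, then $s_j=r_j$. If there are several and $s_j$ is the smallest, then $s_j\le m/2$ and
$$0=r_j+(Cs)_j\ge r_j+7(m-s_j)-s_j\ge r_j+3m.$$
This proves (i). It also shows that $m\le\|r\|$ for every $r$, so the degree on a sufficiently large cube does not depend on $r$. For $r=e$ the solutions are 0, of degree 1, and the $k$ unit vectors, each of degree $-1$. The degree on a large cube is thus $1-k\ne0$.

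If $r_j=-\|r\|$ for some $j$, every solution has $\gamma m\ge(Cs)_j\ge\|r\|$, and a large cube satisfies (ii). Otherwise $r_j=\|r\|>0$ for some $j$. Then $r_je_j$ is a solution at which all slacks but the $j$th are positive. It is isolated and has degree $-1$, so a small cube around it satisfies (ii). ∎

## 3 Properness

We first recall the refinements introduced in [9].

**Definition 3.1** *Let $z^*$ solve $LCP(q,M)$ and let $w^*=q+Mz^*$. Consider sequences of positive numbers $\alpha_h\to0$ and of positive vectors $z^h\to z^*$ with $w^h=q+Mz^h\ge0$. The solution is proper if these can be chosen so that $w^h_i>0$ implies $z^h_i\le\alpha_h$, and*
$$w^h_i<w^h_k\ \Rightarrow\ z^h_k\le\alpha_hz^h_i. \tag{3.1}$$
*It is weakly proper if they can be chosen so that $(z^*)^tw^h=0$, and $w^*_i<w^*_k$ implies $z^h_k\le\alpha_hz^h_i$.*

In Definition 4.1 of [9] the indices on the right of (3.1) are interchanged by a misprint. The form above is the one used in the proofs there, and it agrees with [11].

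**EXAMPLE 3.1** Fix an integer $d\ge1$ and put
$$N=24d^7,\qquad \gamma=32N^2+31,\qquad S=\{-N,\dots,N\}\times\{+1,-1\}.$$
The variables are $z=(x,u,v,y,s)$ with $x,u,v\in R$, $y\in R^2$ and $s\in R^S$. Their number is $n=4N+7$. We abbreviate $Y=e^ty$ and $m=e^ts$. Let
$$W=\begin{bmatrix}-1&7\\7&-1\end{bmatrix},\qquad C_{(j,\sigma),(j',\sigma')}=8(j-j')^2+8(\sigma-\sigma')^2-1.$$
Lemma 2.1 applies to $C$, and to $W$ with 7 in place of $\gamma$. For $(j,\sigma)\in S$ define the linear form
$$a_{j\sigma}=(N^2+j^2)x-2j(u-2N^2x)-\sigma(v-2N^2x).$$
Let $b_j\in R^2$ be the vector with polar angle $3\pi j/4$ and with $\|b_j\|=1/2$ for $j\le0$ and $\|b_j\|=1/4$ for $j>0$. Put $b(s)=\sum s_{j\sigma}b_j$.

Every $q\in R^n$ can be written uniquely as $q=(p_0,\ p_0e+f,\ p_0e+p,\ r)$ with $p_0\in R$, $f,p\in R^2$ and $r\in R^S$. We define $M$ by requiring that $w=q+Mz$ be the system
$$\begin{aligned}
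w_x&=p_0+x-105Y+2m,\\
(w_u,w_v)^t&=w_xe+f+b(s),\\
w_y&=w_xe+p-me+Wy,\\
w_s&=r+Cs+24\gamma\,a(x,u,v).
\end{aligned}\tag{3.2}$$
In any column of $M$, the entry in row $(j,\sigma)$ is a linear combination of $1,j,j^2$ and $\sigma$. There are five other rows, so $M$ has rank at most 9.

From now on $M$ is this matrix. Note that $\det(b_j,b_{j+1})>0$, and that $\|b(s)\|\le m/2$ for $s\ge0$. When $x>0$ we put $U=u/x-2N^2$ and $V=v/x-2N^2$, so that
$$a_{j\sigma}/x=N^2-U^2+(j-U)^2-\sigma V. \tag{3.3}$$
The inequalities $a\ge0$ describe a polygon in the $(U,V)$-plane, with upper sides $(j,+1)$ and lower sides $(j,-1)$. The vectors $b_j$ turn many times along the upper boundary and turn back along the lower one. The turning will give stability. The symmetry between the two halves will rule out properness.

**LEMMA 3.1** *In (3.2) suppose that $x>0$, $\|r+Cs\|\le3\gamma x$ and $w_s\ge0$. Call $(j,\sigma)$ tight if $w_{j\sigma}=0$. Then:*

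*(i) $|U|<N+1$ and $|V|<N^2+1$, and hence $u,v>0$;*

*(ii) there is a $k$ with $-N\le k<N$ such that all tight indices have $j\in\{k,k+1\}$;*

*(iii) if $V\ge1$, all tight indices have $\sigma=+1$, and if $V=1$ they also have $j=\pm N$.*

Proof: The numbers $w_{j\sigma}/(24\gamma x)$ and $a_{j\sigma}/x$ differ by at most $1/8$. So $a_{j\sigma}/x\ge-1/8$ for all indices, and $a_{j\sigma}/x\le1/8$ for the tight ones. Taking $j=0$ and $j=\pm N$ with both signs $\sigma$ gives (i).

Let $(j,\sigma)$ be tight. Comparing (3.3) for $j$ and $j\pm1$ gives
$$U\le j+\tfrac58\ \text{ if } j<N,\qquad U\ge j-\tfrac58\ \text{ if } j>-N.$$
Hence two tight indices cannot differ by 2 or more in $j$, which is (ii).

If $V\ge1$, then $a_{j,-1}/x=a_{j,+1}/x+2V>1/8$, so $(j,-1)$ is not tight. If $(j,+1)$ is tight and $|j|<N$, then $|U|\le N-3/8$, and (3.3) gives $V\ge N^2-U^2-1/8>1$. This proves (iii). ∎

**LEMMA 3.2** *The only solution to $LCP(0,M)$ is 0. For $\lambda>0$, every solution to $LCP(-\lambda e,M)$ has $s=0$ and $x,u,v>0$.*

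Proof: Let $z$ solve $LCP(-\lambda e,M)$ with $\lambda\ge0$. Here $p_0=-\lambda$, $f=p=0$ and $r=-\lambda e$.

Suppose $(x,u,v)=0$. Then $s$ solves $LCP(-\lambda e,C)$, so $m\le\lambda/3$ and $0\le w_x\le-\lambda/3-105Y$. It follows that $\lambda=0$ and $z=0$.

Suppose $(x,u,v)\ne0$. One of $w_x,w_u,w_v$ vanishes, so $w_x\le m/2$. Adding the two coordinates of $w_y$ gives $0\le2(w_x-m)+6Y$, so $Y\ge m/6$. Therefore
$$x=w_x+\lambda+105Y-2m\ge\lambda+m.$$
If $x=0$, then $\lambda=m=0$, and $w_s\ge0$ reads $-2ju-\sigma v\ge0$ for all $(j,\sigma)$. This forces $u=v=0$, which was excluded.

Thus $x>0$ and $\|r+Cs\|\le\lambda+\gamma m\le\gamma x$, so Lemma 3.1 applies. Since $x,u,v>0$, we have $w_x=w_u=w_v=0$ and hence $b(s)=0$. Part (ii) of that lemma and the independence of $b_k,b_{k+1}$ give $s=0$. Now $y$ solves $LCP(0,W)$, so $y=0$ and $\lambda=x>0$. ∎

**THEOREM 3.1** *There are no sequences $\alpha_h\to0$ and $z^h>0$ for which $w^h=Mz^h$ is nonnegative and satisfies (3.1). In particular, the unique solution to $LCP(0,M)$ is not proper. Moreover, $LCP(-e,M)$ has no weakly proper solution.*

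Proof: Suppose such sequences exist. The conditions are homogeneous, so we may assume that $\|z^h\|=1$ and $z^h\to z^*\ne0$. Let $\lambda\ge0$ be the least coordinate of $Mz^*$. By (3.1), $z^*_i=0$ whenever $(Mz^*)_i>\lambda$. Thus $z^*$ solves $LCP(-\lambda e,M)$, and Lemma 3.2 gives $s^*=0$ and $x^*,u^*,v^*>0$. For large $h$, (3.1) then forces $w^h_x=w^h_u=w^h_v$. Writing $a^*=a(x^*,u^*,v^*)$, we obtain for large $h$
$$b(s^h)=0,\qquad a^*_i<a^*_k\ \Rightarrow\ s^h_k\le\alpha_hs^h_i\quad(i,k\in S). \tag{3.4}$$

Let $\zeta$ be a limit point of $s^h/e^ts^h$. Then $\zeta\ge0$, $e^t\zeta=1$, $b(\zeta)=0$, and $\zeta$ is supported on the indices that minimize $a^*$. By (3.3), such an index has a value of $j$ nearest to $U^*$ among $-N,\dots,N$. There are at most two such values, and if there are two they are consecutive. Since consecutive vectors $b_j$ are independent, $b(\zeta)\ne0$. This is a contradiction.

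Now let $z^*$ be a weakly proper solution to $LCP(-e,M)$. Again $s^*=0$ and $x^*,u^*,v^*>0$. The condition $(z^*)^tw^h=0$ gives $w^h_x=w^h_u=w^h_v=0$, and $w^*_s=-e+24\gamma a^*$. So (3.4) holds and we reach the same contradiction. ∎

## 4 Stability

By a *rational map of degree at most $d$* we mean a quotient $F=P/D$, where $P$ is a polynomial map of degree at most $d$ and $D$ is a scalar polynomial of degree at most $d-1$. For $d=1$ these are the affine maps.

**Definition 4.1** *The solution 0 to $LCP(0,M)$ is $d$-stable if there are $\delta,c>0$ with the following property. Let $F$ be a rational map of degree at most $d$ whose denominator has no zero on the cube $\|z\|\le1$. If $\|F(0)\|\le\delta$ and $\|F'(z)-M\|\le\delta$ on this cube, then $CP(F)$ has a solution with $\|z\|\le c\|F(0)\|$.*

For $d=1$ this says that every linear complementarity problem with data near $(0,M)$ has a solution near 0, with a Lipschitz bound.

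Given a map $F$, put $w=F(z)$ and
$$G_F(z)=\big(w_x,\ w_u-w_x,\ w_v-w_x,\ \min(y,w_y-w_xe),\ \min(s,w_s)\big).$$
A zero of $G_F$ with $x,u,v>0$ solves $CP(F)$. For $F(z)=q+Mz$ we write $G$ for this map. By (3.2),
$$G(z)=\big(p_0+x-105Y+2m,\ \ f+b(s),\ \ \Psi_m(y),\ \ \min(s,w_s)\big),$$
where $\Psi_m(y)=\min(y,p-me+Wy)$. The next lemma shows that the upper vertices of the polygon all contribute to the degree with the same sign.

**LEMMA 4.1** *Let $-f=\beta b_j+\beta'b_{j+1}$ with $\beta,\beta'>0$ and $-N\le j<N$, and put $m=\beta+\beta'$. Let $\Psi_m$ have degree $\kappa\ne0$ on an open square $\Omega$ and no zero on $\partial\Omega$. Suppose that for each of its zeros $y\in\Omega$ the number $x=105Y-2m-p_0$ satisfies*
$$\|r\|+\gamma m\le3\gamma x. \tag{4.1}$$
*Let $Z_j$ be the set of points with such $y$ and $x$, with $s=\beta e_{(j,+1)}+\beta'e_{(j+1,+1)}$, and with $w_{j,+1}=w_{j+1,+1}=0$. Then $Z_j$ is an isolated compact set of zeros of $G$, of degree $-\kappa$. On it $x,u,v>0$ and $V>1$.*

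Proof: By (4.1), $x>0$. The two equations $w_{j,+1}=w_{j+1,+1}=0$ determine $(u,v)$, because their coefficient matrix is
$$A_j=24\gamma\begin{bmatrix}-2j&-1\\-2j-2&-1\end{bmatrix},\qquad\det A_j<0.$$

At a point of $Z_j$, both $a_{j,+1}/x$ and $a_{j+1,+1}/x$ lie in $[-1/8,1/8]$. The sequence $k\mapsto a_{k,+1}/x$ has second difference 2, so its other terms are at least $13/8$. Also $|U-j-1/2|\le1/8$, so $|U|\le N-3/8$ and $V\ge N^2-U^2-1/8>1$. Consequently $a_{k,-1}/x>1$ for all $k$. All coordinates of $w_s$ other than the two chosen ones are therefore positive. So the point is a zero of $G$, and $u,v>0$ by Lemma 3.1.

Near $Z_j$, the coordinate $\min(s_i,w_i)$ equals $w_i$ for the two chosen indices and $s_i$ for the others. Hence the coordinates of $G$ other than $\Psi_m$ form an affine function $\xi$ of $z$. The Jacobian determinant of $\xi$ with respect to $(x,u,v,s)$ is
$$\det(b_j,b_{j+1})\det A_j<0.$$
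Replacing $(x,u,v,s)$ by $\xi$ is thus a change of coordinates that reverses orientation. On the slice $\xi=0$ we have $e^ts=\beta+\beta'$, and the remaining part of $G$ is $\Psi_m(y)$. The assertion follows by reduction. ∎

**THEOREM 4.1** *The solution 0 to $LCP(0,M)$ is $d$-stable.*

Proof: Suppose that for each $h$ a map $\tilde F_h$ violates Definition 4.1 with $\delta=1/h^2$ and $c=h$. Then $\theta_h=\|\tilde F_h(0)\|>0$. The maps $F_h(z)=\tilde F_h(\theta_hz)/\theta_h$ are rational of degree at most $d$. Along a subsequence they converge, uniformly on bounded sets, to $q+Mz$ for some $q\ne0$. We obtain a contradiction by finding a bounded set that contains a solution to $CP(F_h)$ for all large $h$.

Write $G_h=G_{F_h}$ and $\mu=\max(\|f\|,\|p\|)$.

*Case 1: $p_0+\|r\|/\gamma>\mu$.* Set $x=u=v=0$ and $y=0$, and take $\Omega$ from Lemma 2.1 for $(r,C)$. For large $h$ the equation $\min(s,(F_h)_s)=0$ has a solution in $\Omega$. These solutions accumulate only at solutions to $LCP(r,C)$ with $m\ge\|r\|/\gamma$. At such a limit, (3.2) shows that $w_x,w_u,w_v$ and both coordinates of $w_y$ are at least $p_0+m-\mu>0$. So for large $h$ we have solved $CP(F_h)$.

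*Case 2: $p_0+\|r\|/\gamma\le\mu$ and $f\ne0$.* The open cones spanned by $b_j,b_{j+1}$ for $j=-8,\dots,-1$ cover $R^2\setminus\{0\}$. Choose one that contains $-f$, and let $m_1$ be the sum of the two coefficients. Then $\|f\|\le m_1/2$. The index $j+16$ gives the same cone, with coefficient sum $2m_1$.

Of these two indices, take one whose sum $m$ maximizes $g=\|p-me\|$. Then $m_1\le2g$. Since $p=2(p-m_1e)-(p-2m_1e)$, also $\|p\|\le3g$. Hence $m\le4g$ and $\mu\le3g$.

Take $\Omega$ from Lemma 2.1 for $(p-me,W)$. The zeros in $\Omega$ have $Y\ge g/7$, so
$$x=105Y-2m-p_0\ge15g-8g-3g+\|r\|/\gamma\ge m+\|r\|/\gamma.$$
By Lemma 4.1, $G$ has a compact set of zeros of nonzero degree on which $x,u,v>0$. For large $h$ the map $G_h$ has a zero near this set, and it solves $CP(F_h)$.

*Case 3: $p_0+\|r\|/\gamma\le\|p\|$ and $f=0$.* Here the zeros of $G$ fill whole polygons. We proceed in three steps.

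*Step 1: an isolating polytope.* Take $\Omega$ from Lemma 2.1 for $(p,W)$, and let $\kappa\ne0$ be the degree of $\Psi_0$ on it. Put
$$x_0=15\|p\|-p_0\ge14\|p\|+\|r\|/\gamma.$$
Since $q\ne0$, we have $x_0>0$. At the zeros of $\Psi_0$ in $\Omega$, the values $105Y-p_0$ lie in $[x_0,x_1)$ for some $x_1$. Let $O$ be the open convex polytope given by
$$x_0/2<x<x_1,\quad|U|<N+1,\quad|V|<N^2+1,\quad y\in\Omega,\quad\sum_{i\in S}|s_i|<x_0/2.$$
On $\bar O$ we have $x,u,v>0$ and $\|r+Cs\|\le\frac32\gamma x_0\le3\gamma x$.

At a zero of $G$ in $\bar O$ we have $b(s)=0$, so $s=0$ by Lemma 3.1(ii). Then $y\in\Omega$ and $x\in[x_0,x_1)$. With Lemma 3.1(i), this shows that $G$ has no zero on $\partial O$. We shall prove that $G_h$ has a zero in $O$ for all large $h$.

*Step 2: a large degree on the upper part.* Let $\omega=(2,1)^t$, which is parallel to no $b_j$. Let $\hat\omega\in R^n$ have $\omega$ in the coordinates $u,v$ and zeros elsewhere. Then $G-\tau\hat\omega$ is the map $G$ for the data $f=-\tau\omega$, with $p_0,p,r$ unchanged.

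Call $j\in\{-N,\dots,N-1\}$ *good* if $\omega$ lies in the open cone spanned by $b_j,b_{j+1}$. Three out of any eight consecutive indices are good, so there are $18d^7$ good indices.

By continuity we can fix $\tau_0>0$ so small that the following hold:

- $G-\tau\hat\omega$ has no zero on $\partial O$ for $0\le\tau\le\tau_0$.
- For $f=-\tau_0\omega$ and each good $j$, Lemma 4.1 applies with the present $\Omega$ and $\kappa$, and $Z_j\subset O$.

For the second requirement, note that $m\to0$ as $\tau_0\to0$, so the zeros of $\Psi_m$ in $\bar\Omega$ approach those of $\Psi_0$.

Let $O^+=O\cap\{V>1\}$, and consider a zero of $G-\tau_0\hat\omega$ in the closure of $O^+$. By Lemma 3.1, its vector $s$ is supported on two indices $(j,+1)$ and $(j+1,+1)$. Since $b(s)=\tau_0\omega$, both coordinates are positive, $j$ is good, and the zero belongs to $Z_j$. The sets $Z_j$ are disjoint, so
$$\deg(G-\tau_0\hat\omega,\,O^+)=-18d^7\kappa. \tag{4.2}$$

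*Step 3: counting on the cut $V=1$.* Put $H(z,\tau)=G_h(z)-\tau\hat\omega$. By uniform convergence and compactness, the following hold for all large $h$:

- $H$ has no zero on $\partial O\times[0,\tau_0]$.
- $H(\cdot,\tau_0)$ has no zero on $\partial O^+$ and has the degree (4.2) on $O^+$.
- At every zero of $H$ in $\bar O\times[0,\tau_0]$ with $V=1$, we have $(F_h)_i>0$ for all $i\in S$ other than $(\pm N,+1)$.

The last statement holds because Lemma 3.1(iii) gives it for the limit map.

Suppose that for such an $h$ the map $G_h$ has no zero in $O$. On the boundary of the polytope $\overline{O^+}\times[0,\tau_0]$, the zeros of $H$ then lie in the relative interiors of just two facets, $\tau=\tau_0$ and $V=1$. By the boundary formula, the degree of $H$ on the facet $V=1$ has absolute value $18d^7|\kappa|$.

Near its zeros on this facet, $H_i=s_i$ for all $i\in S$ other than $(\pm N,+1)$. By reduction we may set these variables to zero and delete these coordinates. Since $v=(2N^2+1)x$ on the facet, what remains is a map $\hat H$ into $R^7$ of the seven variables
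$$x,\ u,\ y_1,\ y_2,\ s_{N,+1},\ s_{-N,+1},\ \tau.$$
Four coordinates of $\hat H$ are minima of two functions. Choosing one function in each gives 16 smooth maps, each rational of degree at most $d$.

Two rational functions that are not identical agree only on a null set. So outside a null set, $\hat H$ coincides locally with one of the 16 maps. As $\hat H$ is locally Lipschitz, the image of this null set is null. By Sard's theorem there are points arbitrarily near 0 that lie outside this image and are regular values of all 16 maps.

Take such a point. For each of the 16 maps, its preimages are nonsingular solutions of seven polynomial equations of degree at most $d$. By Bézout's theorem there are at most $d^7$ of them. Each preimage under $\hat H$ contributes $\pm1$ to the degree, so
$$18d^7|\kappa|\le16d^7,$$
which is impossible. Thus $G_h$ has a zero in $O$, and this zero solves $CP(F_h)$. ∎

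**COROLLARY 4.1** *There is a matrix $M$ of order 103 in the interior of the set of Q-matrices such that the unique solution to $LCP(0,M)$ is 1-stable and not proper, and such that $LCP(-e,M)$ has no weakly proper solution.*

Proof: Take $d=1$. If $\|M'-M\|\le\delta$, Theorem 4.1 shows that $LCP(q,M')$ is solvable for all small $q$, and hence for all $q$ by homogeneity. The rest is Theorem 3.1. ∎

**REMARK 4.1** *In Theorem 3.2 of [9], "perfect" therefore cannot be replaced by "weakly proper", even in the interior of the set of Q-matrices. Our matrices are singular, and so are not P-matrices. We do not claim that the order 103 is minimal.*

## 5 The polymatrix and bimatrix cases

A completely mixed profile of a finite game is *$\alpha$-proper* if, whenever one pure strategy of a player pays less than another, its probability is at most $\alpha$ times that of the other. A *proper equilibrium* is a limit of such profiles as $\alpha\to0$. An equilibrium is *essential* if each of its neighbourhoods contains an equilibrium of every game with sufficiently close payoffs.

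A perturbation of a polymatrix game need not be a polymatrix game. This is why Theorem 4.1 is needed for nonlinear maps.

**THEOREM 5.1** *There is a three-person polymatrix game, in which two of the players have ten pure strategies each, with an equilibrium that is isolated and essential but not proper.*

Proof: Take $M$ with $d=19$. Since its rank is at most 9, we can write $M=KL$ with $K$ of order $n\times9$ and $L$ of order $9\times n$.

Player 1 has strategies $0,1,\dots,n$ and uses $i\ge1$ with probability $z_i$. Players 2 and 3 have strategies $0,1,\dots,9$ and use $i\ge1$ with probabilities $\frac1{10}+\xi_i$ and $\frac1{10}+\eta_i$, respectively. Each player receives zero from strategy 0. The payoffs of Players 1, 2 and 3 from a strategy $i\ge1$ are
$$-(K\xi)_i,\qquad\eta_i,\qquad(\xi-Lz)_i.$$
This defines a polymatrix game, and $(z,\xi,\eta)=0$ is an equilibrium.

In any nearby equilibrium Players 2 and 3 mix completely, so $\eta=0$ and $\xi=Lz$. Player 1 uses strategy 0, so $z$ solves $LCP(0,M)$ and $z=0$. Hence the equilibrium is isolated.

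Suppose that $\alpha_h$-proper profiles converge to it, with $\alpha_h\to0$. The probabilities of Player 3 all tend to $1/10$, so for large $h$ this player is indifferent and $\xi^h=Lz^h$. Strategy 0 of Player 1 has probability tending to 1, so it is a best reply for large $h$. Hence $w^h=Mz^h$ is nonnegative and satisfies (3.1). This contradicts Theorem 3.1.

Now perturb all payoffs slightly. The indifference conditions of Players 3 and 2 become
$$(I+E(z))\xi=Lz+k(z),\qquad(I+\tilde E(z))\eta=\tilde k(z),$$
where $E,\tilde E,k,\tilde k$ are affine in $z$ and have small coefficients. On $\|z\|\le1$ these systems have unique solutions $\xi(z)$ and $\eta(z)$. By Cramer's rule, each has numerators and a common denominator of degree at most 9.

The losses of Player 1 from the strategies $i\ge1$, relative to strategy 0, are then
$$F(z)=K\xi(z)+\ell(\xi(z),\eta(z)),$$
where $\ell$ is affine in each argument and has small coefficients. The numerators and the common denominator of $F$ have degree at most 18, so $F$ is rational of degree at most 19. As the perturbation tends to zero, $F(0)\to0$ and $F'\to M$ uniformly on the cube.

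By Theorem 4.1, $CP(F)$ has a solution $z$ that tends to 0. Then $(z,\xi(z),\eta(z))$ is an equilibrium of the perturbed game and tends to 0. So the equilibrium is essential. ∎

**REMARK 5.1** *Adding players who have a strictly dominant strategy and do not affect the others gives an example with any larger number of players. By the facts recalled in Section 1, the equilibrium is strictly perfect and has index zero.*

It remains to see that three players are needed. Jansen [6] proved that an isolated equilibrium of a bimatrix game is essential if and only if it uses every pure best reply. We give an argument that does not assume isolation.

**THEOREM 5.2** *Every essential equilibrium of a bimatrix game is regular, and hence proper.*

Proof: Let $(x,y)$ be an essential equilibrium of $(A,B)$. Let $I_0,J_0$ be its supports and $I_1,J_1$ the sets of pure best replies. Perturb the game by adding $\varphi_i$ to row $i$ of $A$ and $\psi_j$ to column $j$ of $B$.

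For small $(\varphi,\psi)$ there is an equilibrium $(x',y')$ whose supports satisfy $I_0\subseteq I\subseteq I_1$ and $J_0\subseteq J\subseteq J_1$. For some $\lambda$ and $\nu$ it solves
$$A_{IJ}y'_J+\varphi_I=\lambda e,\quad e^ty'_J=1;\qquad(B_{IJ})^tx'_I+\psi_J=\nu e,\quad e^tx'_I=1. \tag{5.1}$$
For each such pair $(I,J)$, the point $(x,y)$ solves (5.1) with $(\varphi,\psi)=0$.

Call $(I,J)$ nonsingular if both systems in (5.1) are square and nonsingular. If both have full row rank, then $|I|\le|J|\le|I|$ and the pair is nonsingular. So any other pair is solvable only for $(\varphi,\psi)$ in a proper subspace. For a nonsingular pair, the set of $(\varphi,\psi)$ for which the solution of (5.1) is an equilibrium is closed. By density, every small perturbation therefore has an equilibrium given by some nonsingular pair.

Suppose that $i\in I_1\setminus I_0$. Take $\varphi=\epsilon e_i$ and $\psi=\epsilon B^t(e_i-x)$ with small $\epsilon>0$, and let $(I,J)$ be a nonsingular pair that gives an equilibrium. If $i\notin I$, then $y'=y$ and row $i$ pays more than the rows in $I$. If $i\in I$, then $x'=(1+\epsilon)x-\epsilon e_i$, which has a negative coordinate. Both are impossible.

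Hence $I_1=I_0$, and by symmetry $J_1=J_0$. The only pair is then $(I_0,J_0)$, so it is nonsingular. Thus $(x,y)$ is regular, and regular equilibria are proper by Chapter 2 of [13]. ∎
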